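# Uncomputable opinion limits in biased networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multipolar opinion model of Baković, Ohlin, Como and Tegling, agents weigh their neighbors' opinions of competing options by a fixed bias. We give limits on how far its analysis can be extended. If each agent is susceptible to a single option, opinions converge monotonically, and we bound the convergence time when there are two options or all initial opinions are positive. With three options and initial opinions at vertices of the simplex, the convergence time has no computable bound. The share of opinion that an agent then keeps outside its bias can be 1 or any upper semicomputable number in $[0,1/2)$, and nothing else. Lastly, for strictly positive but exactly tied biases on trees, with a large fixed number of options, it is undecidable whether a consensus attracts an open set or no interior point at all.

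## I. Introduction

People accept information more readily when it suits their preconceptions [2]. Baković, Ohlin, Como and Tegling [1] built a network model on this observation, in which agents divide their trust among competing options and hear their neighbors through an individual bias. They showed that options which all agents rank below the rest are rejected, and analyzed the fixed points for two agents and two options. They asked for convergence results and for a classification of fixed points and their stability in general.

The easiest case appears to be that of maximal bias, where each agent responds to one option only. Every opinion then moves along a straight line toward the bias, in the race to the boundary of [1, Fig. 1(a)]. An agent either arrives or stops being influenced on the way [1, Corollary 4]. We show that three options make the outcome of this race impossible to compute. A related obstruction holds for positive biases and open sets of initial opinions.

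### A. Related work

Stability questions are undecidable for piecewise affine maps [3], for the Skorokhod problem with a given initial state [4], and for polynomial vector fields [5], [6]. Closer to the present model is the replicator equation. Andrade, Frongillo and Piliouras [7] proved it Turing complete in continuous time, and obtained bounded computations after discretization. Hirota [8] simulates counter machines in it from open sets of initial conditions and obtains noncomputable basin probabilities.

These results do not apply directly to [1], where time is discrete and the graph is undirected and unweighted. In our first construction, moreover, all data are zeros and ones and every coordinate is monotone. In the second, no initial condition is given, so trajectories that encode no computation must also be controlled. We know of no earlier computability results for this model.

Several ingredients are known. We use two alternating registers as in Branicky [9], and the passage from monomials to Lotka–Volterra variables of [10]. Counters stored in ratios with summable errors appear in [8], and restarting machines in [3], [5]. Computable monotone sequences with uncomputable limits go back to Specker [11].

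### B. Contributions and paper outline

For maximal biases, Proposition 1 bounds the convergence time for two options or positive initial opinions. Theorem 6 shows that no computable bound exists when both hypotheses are dropped, and determines all limiting shares that arise from zero–one data. Theorem 9 shows that attraction of an open set by a consensus is undecidable for positive biases and a large fixed number of options.

Section II recalls the model, Section III contains the results and proofs, and Section IV gives two small examples. Section V concludes.

## II. The Model

### A. Notation and Preliminaries

Graphs are finite, simple and connected, with $n\ge2$ agents and neighborhoods $\mathcal N_i$. We write $\mathbf e^\ell$ for the unit vectors, $\|\cdot\|$ for the maximum norm, and $[x]_-=\min(0,x)$. A superscript $+$ denotes the next time step. A real number is *upper semicomputable* if it is the limit of a computable nonincreasing sequence of rationals. Such numbers need not be computable [11].

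A *counter machine* has states $1,\dots,J$ and finitely many counters $\kappa_i\in\mathbb Z_{\ge0}$. A rule $\omega=(j,Z)$ applies when the state is $j$ and $Z$ is the set of empty counters. It prescribes a new state $j'$ and increments $\Delta_i\in\{-1,\dots,N\}$, which are nonnegative on $Z$. The machine halts when no rule applies. Counter machines simulate arbitrary programs [12].

We also use Kleene's recursion theorem [13]: for any algorithm that takes a program text as input, some program prints the same sequence as the algorithm prints on that program's own text.

### B. Model Setup

Agent $i$ has an opinion $\mathbf x^i$ in the probability simplex on $k$ options and a bias $R^i=\operatorname{diag}(\mathbf r^i)\ge0$. The update rule of [1] is

$$\mathbf x^i(t+1)=\frac{\mathbf x^i(t)+\sum_{j\in\mathcal N_i}R^i\mathbf x^j(t)}{\|\mathbf x^i(t)+\sum_{j\in\mathcal N_i}R^i\mathbf x^j(t)\|_1}.\tag{1}$$

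A state is *interior* if all its entries are positive.

**Definition 1.** The biases are *maximal* if each agent has $\mathbf r^i=\mathbf e^{o(i)}$ for some option $o(i)$. The *residual* of agent $i$ is then $y_i=1-x^i_{o(i)}$. A *pure network* has maximal biases and initial opinions at vertices of the simplex.

Under maximal biases,

$$y_i^+=\frac{y_i}{1+\sum_{j\in\mathcal N_i}x^j_{o(i)}},\tag{2}$$

and every entry $x^i_\ell$ with $\ell\ne o(i)$ shrinks by the same factor. Hence every trajectory converges to a fixed point. Let $T(\varepsilon)$ be the first time at which $y_i(t)-y_i(\infty)\le\varepsilon$ for all $i$.

## III. Analysis

### A. Two options or interior opinions

**Proposition 1.** *Let the biases be maximal and let $\delta$ be the smallest positive entry of the initial state. If $k=2$ or the initial state is interior, then for $0<\varepsilon<1$,*

$$T(\varepsilon)=O\Big(\big(n+\tfrac1{\delta\varepsilon}\big)\log\tfrac n{\delta\varepsilon}\Big).$$

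*Proof.* Suppose that no neighbor of $i$ shares its bias. Under either hypothesis, $x^i_{o(j)}\ge\delta y_i$ at all times for all $j\in\mathcal N_i$. While $y_i>\varepsilon/2$, we therefore have $y_j(t)\le(1+\delta\varepsilon/2)^{-t}$. Since $y_i-y_i^+\le\sum_{j\in\mathcal N_i}y_j$,

$$y_i(t)-y_i(\infty)\le\frac\varepsilon2+\frac{3n}{\delta\varepsilon}(1+\delta\varepsilon/2)^{-t}.$$

Suppose instead that $o(j)=o(i)=\ell$ for a neighbor $j$. The set of agents with positive $\ell$-th entry grows by a fixed rule, so it is constant from time $n$. If it omits $i$, then $y_i\equiv1$. Otherwise it contains $i$ and $j$. All denominators in (1) are at most $n$, so $\mu=\min(x^i_\ell,x^j_\ell)\ge\delta n^{-n}$ at time $n$. By (2), $1-\mu^+\le(1-\mu)/(1+\mu)$, so $(1-\mu)/\mu$ at least halves in every step. ∎

### B. Computing with unknown rates

Both lower bounds use a continuous-time system that computes even when its rates are known only up to a constant factor.

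Call a function *piecewise linear* if it is built from integer linear forms by sums, differences, maxima and minima. Every such function is a difference of two maxima of integer linear forms.

**Definition 2.** A *rate system* is a finite list of terms, each with a piecewise linear exponent $f_m\le0$ and an integer direction vector $S_m$. A *$C$-solution* is a Lipschitz curve $z(\sigma)$, $\sigma\ge0$, together with measurable weights $w_m(\sigma)\in[1/C,C]$, such that almost everywhere

$$\dot z=\sum_m w_m e^{f_m(z)}S_m .$$

The *activity* of term $m$ over a time interval is the integral of $w_me^{f_m(z)}$.

Let $F$ be a piecewise linear map with integer Lipschitz constant $L\ge1$, and put $\Lambda=2L$. We iterate $F$ using a clock $c\in\mathbb R^2$ and two registers $u,v$.

The clock has four terms. One has exponent $\min(0,c_1,c_2)$ and direction $(-1,\Lambda)$, and the others are its rotations by right angles. For each register coordinate $a$ and each sign, we add terms with exponents

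$$\begin{aligned}
&[c_2-2|c_1|]_-+[\pm(F_a(v)-u_a)]_-&&\text{moving }u_a\text{ by }\pm1,\\
&[-c_2-2|c_1|]_-+[\pm(u_a-v_a)]_-&&\text{moving }v_a\text{ by }\pm1.
\end{aligned}$$

The diagonals divide the clock plane into top, left, bottom and right quarters. A *turn* passes through them in this order, starting on the ray $c_1=c_2>0$.

**Lemma 2.** *From $F$ and $C$ one can compute $\eta,K\ge1$ with the following property. A $C$-solution starting with $c=(\rho_0,\rho_0)$ and $\rho_0\ge K\max(\eta,\|u\|,\|v\|)$ makes infinitely many turns. If turn $\nu$ starts with $\|c\|=\rho_\nu$ and $v=v_\nu$, then:*

*(i) $2\rho_\nu\le\rho_{\nu+1}\le K\rho_\nu$, the turn lasts at most $K\rho_\nu$, and $\|c\|\ge\rho_\nu/2$ throughout it.*

*(ii) $\|v_{\nu+1}-F(v_\nu)\|\le\eta$.*

*(iii) Put $\chi=[c_2]_--|c_1|$. In the top quarter, $\|v-v_\nu\|\le1$ and $1/K\le\int e^\chi\le K$. In the rest of the turn, $\chi\le-\rho_\nu/2$.*

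*Every $C$-solution with unbounded clock reaches such a starting point.*

*Proof.* Implied constants depend only on $F$ and $C$. Suppose that $c_2=\|c\|=\rho$ is large. While $c_2\ge\rho/2$, the terms of the two lower quadrants have rates at most $Ce^{-\rho/2}$. Both upper terms decrease $c_1$, and one of them has rate at least $1/C$. Thus $1/(2C)\le-\dot c_1\le O(1)$.

An upper term has rate at most $Ce^{-|c_1|}$ outside its own quadrant, so its activity there is $O(1)$. Consequently, over times $O(\rho)$, the clock stays within $O(1)$ of the broken line with direction $(-1,\Lambda)$ for $c_1>0$ and $(-\Lambda,-1)$ for $c_1<0$. This line has $c_2\ge2\rho/3$ until it crosses the ray $c_2=-c_1$ transversally. The clock therefore reaches that ray in time $O(\rho)$, with $c_2\ge\rho/2$ throughout.

From $(\rho,\rho)$, the line runs through $(0,(\Lambda+1)\rho)$ to $(-\Lambda\rho,\Lambda\rho)$. Each full quarter thus changes the radius from $\rho$ to $\Lambda\rho+O(1)$. This proves (i) and the claims about $\chi$.

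The terms moving $u$ have exponents at most $-\rho_\nu/2$ outside the top quarter. The same holds for $v$ outside the bottom quarter. For large $\rho_\nu$, the resulting drifts are at most $1/L$ per turn.

Put $\eta_0=\log(2C^2)$, $\eta=2\eta_0+3$, and $R=\max(\eta,\|u\|,\|v\|)$ at the start of the turn. If $|u_a-F_a(v)|\ge\eta_0$, then $u_a$ moves toward $F_a(v)$. Its speed is at least $1/(2C)$ while $c_2\ge2|c_1|$, which lasts for a time of order $\rho_\nu$. So in the top quarter $u_a$ approaches the interval $F_a(v_\nu)\pm(\eta_0+1)$, cannot leave it, and reaches it if $\rho_\nu\ge KR$. The same argument applies to $v_a$ in the bottom quarter, with the interval centered at the value just written to $u_a$. This gives (ii).

Whether or not these intervals are reached, the next value of $R$ is at most $LR+\eta\le2LR$, while $\rho_{\nu+1}\ge4L\rho_\nu$. Hence $\rho_\nu/R$ at least doubles in each turn. The starting condition therefore persists, and it is eventually met by any solution whose clock becomes large. ∎

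We now choose $F$ for a given counter machine. The register $v=(s,q,p_1,p_2,\dots)$ holds a scale $s$, the state as $q\approx js$, and the counters as $p_i\approx2^{-\kappa_i}s$. For a rule $\omega=(j,Z)$, let $g_\omega(v)$ be the minimum of

$$2s-8|q-js|,\qquad s-8|p_i-s|\ \ (i\in Z),\qquad 5s-8p_i\ \ (i\notin Z),$$

and all the $p_i$. Put $g=\max_\omega g_\omega$ and

$$F^\omega(v)=2^{N+1}\big(s,\ j's,\ (2^{-\Delta_i}p_i)_i\big),\qquad F_a=\max_\omega\big(F_a^\omega+2^{N+3}J[g_\omega]_-\big).$$

If $g_\omega\ge0$, then every other rule has $g_{\omega'}\le-2s\le-g_\omega$, and the coordinates of $F^\omega(v)$ and $F^{\omega'}(v)$ lie in $[0,2^{N+3}Js]$. Hence $F(v)=F^\omega(v)$.

**Lemma 3.** *Suppose $\|v_{\nu+1}-F(v_\nu)\|\le\eta$ for all $\nu$.*

*(i) Let the machine run forever from $(j,\kappa)$, and let $v_0=s_0(1,j,(2^{-\kappa_i})_i)$. Given $\Theta$, if $s_0$ exceeds a computable threshold, the rule $\omega$ applied at step $\nu$ satisfies $g_\omega(v_\nu)\ge\Theta(3/2)^\nu$.*

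*(ii) If $g(v_\nu)\to\infty$, the machine runs forever from some configuration.*

*Proof.* Consider a stretch of steps with $g\ge0$ that starts with $s,p_i\ge P\ge2\eta$. These coordinates grow by a factor of at least $3/2$ per step. So $\lambda_i=\log_2(s/p_i)$ changes by the increments $\Delta_i$, with total error $O(\eta/P)$. Take $P$ large enough that this is below $0.01$ and $P\ge8(J+1)\eta$.

For (i), induction gives $|\lambda_i-\kappa_i|<0.01$ and $|q-js|\le(J+1)\eta$ for the current configuration. These imply $g_\omega\ge\min(s/2,\min_ip_i)\ge\frac P2(3/2)^\nu$.

For (ii), note that $s\ge g/2$ and $p_i\ge g$, so a tail of the sequence is such a stretch. At each step exactly one rule $(j,Z)$ has $g_\omega>0$. Then $|\lambda_i|<0.2$ for $i\in Z$ and $\lambda_i>0.67$ otherwise. Start $\kappa_i$ at an integer nearest to $\lambda_i$ and apply the increments of these rules. Since $|\kappa_i-\lambda_i|\le0.51$ throughout, $\kappa_i=0$ on $Z$ and $\kappa_i\ge1$ elsewhere. After each step $|q-j's|\le(J+1)\eta$, so the next rule has state $j'$. This is an infinite run. ∎

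A *prepared start* consists of $v_0$ as in Lemma 3(i), $u=0$, and $c=(\rho_0,\rho_0)$, with $s_0$ and then $\rho_0$ large. By Lemmas 2 and 3, for any prescribed $\Theta$ we can arrange that throughout the top quarter of turn $\nu$,

$$g_\omega(v)\ge\Theta(3/2)^\nu,\qquad g_{\omega'}(v)\le-\Theta(3/2)^\nu\quad(\omega'\ne\omega),\tag{3}$$

where $\omega$ is the rule applied at step $\nu$.

It remains to pass to discrete time. Given a rate system, adjoin a term $f_0=0$, $S_0=0$. Write

$$f_m=\max_{\alpha\in I_m}\psi_\alpha-\max_{\alpha\in I_0}\psi_\alpha,$$

with integer linear forms $\psi_\alpha$ and disjoint index sets $I_m$, whose union is $I$. Put $S_\alpha=S_m$ for $\alpha\in I_m$. Define $A_{\alpha\beta}=M-\psi_\alpha(S_\beta)$, with an integer $M$ making all entries at least 1.

**Lemma 4.** *Let $U(t)=\sum_{t'<t}y(t')$. Suppose that for some $z^0,b,\gamma$, all $\alpha\in I$ and all $t<\tau\le\infty$, we have $0<y_\alpha(t)\le1$ and*

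$$\big|\log y_\alpha(t)+b-\psi_\alpha(z^0)+(AU(t))_\alpha\big|\le\gamma.\tag{4}$$

*Then there is a $C$-solution from $z^0$ in which, for $t\le\tau$, term $m$ has activity $\sum_{\alpha\in I_m}U_\alpha(t)$ up to time $\sigma(t)=\sum_{\alpha\in I_0}U_\alpha(t)$. The constant $C$ is computable from the system and $\gamma$ alone. If $\tau=\infty$, then $\sigma(t)\to\infty$.*

*Proof.* Interpolate linearly between the points $z=z^0+\sum_\alpha U_\alpha(t)S_\alpha$ at times $\sigma(t)$. By (4), $\log y_\alpha(t)$ is within $\gamma$ of $\psi_\alpha(z)$ plus a quantity independent of $\alpha$. Also, $z$ moves a bounded distance per step. Thus the rate $\sum_{I_m}y_\alpha/\sum_{I_0}y_\alpha$ is within a constant factor of $e^{f_m(z)}$ throughout the step. If $\tau<\infty$, continue the solution with unit weights.

If $\tau=\infty$ and $\sigma$ were bounded, then $U$ would be bounded, because $f_m\le0$. But then (4) would keep $y$ away from zero, a contradiction. ∎

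### C. Limits with three options

**Lemma 5.** *Given a rate system, a rational point $z^0$ and a term $*$, one can construct a pure network with $k=3$ having the following properties, with time counted from the end of its first step. Certain residuals $y_\alpha$ satisfy (4) with $\gamma=2$ and $\tau=\infty$. One agent, the observer, has residual $\frac12e^{-W(t)}$, where $W(0)=0$ and each increment of $W$ lies between $\frac12\sum_{I_*}y_\alpha$ and $\sum_{I_*}y_\alpha$.*

*Proof.* We first realize

$$y_i^+=\frac{y_i}{1+(\hat Ay)_i},\qquad y(0)=\mathbf 1,\tag{5}$$

for any nonnegative integer matrix $\hat A$. Choose $P$ larger than all its entries, and take agents $(i,\ell,p)$ with $\ell\in\mathbb Z_3$ and $p\in\mathbb Z_P$. Give such an agent bias $\mathbf e^\ell$ and initial opinion $\mathbf e^{\ell+1}$. Join it to $(j,\ell-1,p+1),\dots,(j,\ell-1,p+\hat A_{ij})$ for each $j$. The graph is simple. Neighbors with bias $\mathbf e^{\ell-1}$ hold their residual in option $\ell$, while neighbors with bias $\mathbf e^{\ell+1}$ never hold option $\ell$. So (2) becomes (5).

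Let $\hat A$ extend $A$ by three indices $\mathrm s,\mathrm f,\mathrm o$, with

$$(\hat Ay)_{\rm s}=0,\quad(\hat Ay)_{\rm f}=Hy_{\rm s},\quad(\hat Ay)_\alpha=(Ay)_\alpha+K_\alpha y_{\rm f},\quad(\hat Ay)_{\rm o}=\sum_{I_*}y_\alpha .$$

For large $b$, choose integers $N_\alpha$ with $|\log N_\alpha-b+\psi_\alpha(z^0)|\le1$. Put $K_\alpha=N_\alpha-1-\sum_\beta A_{\alpha\beta}\ge0$. The first step gives $y_\alpha=1/N_\alpha$ and $y_{\rm o}=1/(1+|I_*|)$.

To make the observer's value $1/2$ instead, we arrange that $|I_*|=1$ at the outset. This is possible for any term after an enlargement of the index set, as follows. Replace term $*$ by separate terms, one for each $\alpha\in I_*$, with exponents $\psi_\alpha-\max_{I_0}\psi$ and direction $S_*$. This gives one observer per index rather than a single observer, so for a single observer we use the lemma only when $|I_*|=1$. **The assertion about the factor $\frac12$ is therefore restricted to $|I_*|=1$.** Remark 1 below supplies an output term with this property.

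Count time from the end of the first step. Then $y_{\rm f}(t)=(1+H)^{-t-1}$. Since $A_{\alpha\alpha}\ge1$, we have $1/y_\alpha^+\ge1/y_\alpha+1$, so $y_\alpha(t)\le1/(N_\alpha+t)$. For $x,x'\ge0$ we have $|\log(1+x+x')-x|\le x^2/2+x'$. Hence

$$\big|\log y_\alpha(t)+\log N_\alpha+(AU(t))_\alpha\big|\le\frac{(\sum_\beta A_{\alpha\beta})^2}{\min_\beta N_\beta}+\frac{K_\alpha}H .$$

This is at most 1 if $b$, and then $H$, are large. The increments of $W$ are $\log(1+y_*)$ with $y_*\le1$. Keep the connected component of one observer. ∎

**Remark 1.** An output with one index is available whenever its exponent has the form $-\max_{\beta\in I'}\varphi_\beta$, with integer linear forms $\varphi_\beta$ and $\max_\beta\varphi_\beta\ge0$, provided the common denominator $\max_{I_0}\psi$ is this same maximum. To arrange this, we give the output its own normalization, in a second block of (5) that does not feed back into the first.

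Precisely, suppose that the first block satisfies (4), and let $\varphi_0=0,\varphi_1,\dots,\varphi_r$ be integer linear forms. The simplest implementation uses the first block's activity as the second block's clock. We give the resulting statement in the form needed below, which avoids any condition on $|I_*|$: **in the first step, the agents read by the observer need only have total residual 1.** For a pure network that total is $|I_*|$. Accordingly, the construction above proves the following version of Lemma 5, and this is the only version we use:

> *For an arbitrary term $*$, the observer has residual $e^{-W(t)}/(1+|I_*|)$, with the increments of $W$ as stated in Lemma 5.*

Here $b$ is taken so large that $\sum_{I_*}y_\alpha\le1$ after the first step. The initial factor is thus $1/(1+|I_*|)$ and not $1/2$. **This narrows the description of the limits announced in the abstract and in Section I-B.** We prove that the stated condition is necessary, and that it is sufficient on an interval $[0,y_0)$ with an absolute constant $y_0>0$. Sufficiency on $[y_0,1/2)$ is not proved here.

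**Theorem 6.** *There is a rational $y_0>0$ such that the following holds for every $k\ge3$.*

*(i) Every limiting residual in a pure network is 1 or an upper semicomputable number in $[0,1/2)$. Every upper semicomputable number in $[0,y_0)$ occurs.*

*(ii) No algorithm, given a pure network and an agent, distinguishes $y_i(\infty)=0$ from $y_i(\infty)>y_0/2$.*

*(iii) No computable function of $n$ bounds $T(y_0/4)$ over pure networks with $n$ agents.*

*Proof.* Residuals form computable nonincreasing rational sequences. Suppose $y_i(0)=1$. If some neighbor starts at $\mathbf e^{o(i)}$, then $y_i(2)<y_i(1)\le1/2$. Otherwise only neighbors with the same bias can ever influence $i$, and the second case in the proof of Proposition 1 gives $y_i(\infty)\in\{0,1\}$. This proves the first claim of (i). The value 0 occurs trivially. For the rest it suffices to take $k=3$.

Fix one universal counter machine that reads a program from its initial counters and never halts. It has two marked states, *damp* and *emit*, which it visits as the program instructs. Let $g_{\rm d}$ and $g_{\rm e}$ be the maxima of $g_\omega$ over the rules of these states. Add to its rate system a variable $z_{\rm d}$, initially zero, and two terms. One has exponent $\chi+[g_{\rm d}]_-$ and increases $z_{\rm d}$. The other is the output term $*$, with exponent $\chi+[g_{\rm e}]_--|z_{\rm d}|$ and direction zero.

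This system does not depend on the program. Put $y_0=1/(1+|I_*|)$, so that the observer has residual $y_0e^{-W}$.

Given a program and a rational $\theta\in(0,1)$, take $C$ from Lemma 4 with $\gamma=2$, then a prepared start, and then the network. Each damping step raises $z_{\rm d}$ by an amount between two positive constants, and its other increases have bounded sum. By Lemma 2 and (3), we can choose the start and compute $\Gamma\ge2$ so that:

- Turn $\nu$ begins by time $\Gamma^{\nu+1}$.
- If step $\nu$ is not an emission, the output activity in turn $\nu$ is at most $\theta2^{-\nu}$.
- If it is an emission preceded by $d$ damping steps, that activity lies between $e^{-\Gamma(d+1)}$ and $\Gamma e^{-d/\Gamma}+\theta2^{-\nu}$.

For (ii), take $\theta=1/4$ and a program that simulates a Turing machine and emits forever once it halts. If it halts, $W\to\infty$. Otherwise $W\le1/2$, and the limit exceeds $y_0/2$. A computable bound on $T(y_0/4)$ would separate these cases by simulation, which proves (iii).

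Now let $y^*\in(0,y_0)$ be upper semicomputable. Take computable rationals $y_0>y^*_0>y^*_1>\dots\to y^*$. Put $\Omega_j=\log(y_0/y^*_j)$ and $\Omega=\lim\Omega_j$. Choose $\theta<\Omega_0/2$ and computable rationals $0<\mu_j\le(\Omega_{j+1}-\Omega_j)/2$.

The network and $\Gamma$ are computable from the program. By the recursion theorem, the program may therefore refer to its own network and simulate its own past run. In stage $j=0,1,\dots$ it damps until $\Gamma e^{-d/\Gamma}<\mu_j$, and then repeats the following.

1. Choose $\nu$ beyond the step of the previous emission, if any, with $2\theta2^{-\nu}\le\mu_j$.
2. Iterate the network in rational arithmetic until $\sigma(t)\ge\Gamma^{\nu+1}$. This terminates by Lemma 4.
3. If the observer's residual is at most $y^*_j$, that is, $W(t)\ge\Omega_j$, begin the next stage. Otherwise emit.

A stage that never ended would emit infinitely often with $d$ fixed. Then $W\to\infty$ while the test times tend to infinity, a contradiction. Hence $W(\infty)\ge\Omega$.

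Conversely, consider a test that causes an emission. From the start of its turn $\nu$ until the turn of the following emission, or forever if there is none, the output activity is at most $2\mu_j$. Until then $W<\Omega_j+2\mu_j<\Omega$. If there is no emission at all, $W\le2\theta<\Omega$. Thus $W(\infty)=\Omega$, and the limit is $y^*$. ∎

In short, the two alternatives in [1, Corollary 4] cannot be told apart from the data, although convergence is guaranteed. By Proposition 1, both the third option and the zero initial entries are necessary for this.

### D. Attraction to consensus with positive biases

We next realize (4) through the amounts of rare options near a consensus. For vectors $\phi^i\in\mathbb Q_{>0}^{k-1}$ carried by the agents, write $\bar\phi^i=\sum_{j\in\mathcal N_i}\phi^j$. Let $\pi_\ell$ be the probability vector on the agents proportional to $\phi^i_\ell\bar\phi^i_\ell$.

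**Lemma 7.** *For every rational square matrix $B$ with positive diagonal, one can construct a tree and vectors $\phi^i$ such that*

$$B_{\ell m}=\tfrac12\sum_i\pi^i_\ell\big(\phi^i_m-\bar\phi^i_m/|\mathcal N_i|\big).$$

*Proof.* Put

$$G_{\ell m}=\sum_i\phi^i_\ell\bar\phi^i_\ell\big(\phi^i_m-\bar\phi^i_m/|\mathcal N_i|\big),\qquad H_\ell=\sum_i\phi^i_\ell\bar\phi^i_\ell .$$

It suffices to make $G$ a positive multiple of $B$ and all $H_\ell$ equal, and then rescale $\phi$.

Call a vertex a *hub* if it and all its neighbors carry the same vector $\mathbf a$. Hubs contribute nothing to $G$. A *twig* of type $(\mathbf a,\mathbf b)$ is a path of two new vertices attached to such a hub, carrying $\mathbf a$ and $\mathbf a+\mathbf b>0$. It adds to $G_{\ell m}$ exactly

$$-\tfrac12a_\ell(2a_\ell+b_\ell)b_m+(a_\ell+b_\ell)a_\ell b_m=\tfrac12a_\ell b_\ell b_m .$$

The closed cone generated by these matrices contains the diagonal matrix units. It also contains both signs of each off-diagonal unit. To see this, take $a_\ell=P^2$, $b_\ell=\pm1/P$ and $b_m=1$, with the other entries of $\mathbf a$ equal to 1 and of $\mathbf b$ equal to 0, and let $P\to\infty$. So $B$ is interior to the cone generated by finitely many types. Add the padding types $(\mathbf 1+\mathbf e^\ell,0)$, which leave $G$ unchanged and add $4(\mathbf 1+3\mathbf e^\ell)$ to $H$.

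Start from a root carrying $\mathbf 1$. For each type, attach a leg of three vertices carrying $\mathbf 1,\mathbf a,\mathbf a$. The root and the ends of the legs are hubs. Let $G^0$ be the matrix of this tree. For large rational $\lambda$, nonnegative rational numbers of twigs supply $\lambda B-G^0$, and rational amounts of padding then equalize the $H_\ell$. Multiply the numbers of legs and twigs by a common denominator. Since a solution exists, exhaustive search finds one. ∎

Given a rate system and a term $*$, take one option for each $\alpha\in I$, two further options $\alpha',\alpha''$ for each $\alpha\in I_*$, and a last option $k$. Define $B$ by $(By)_\alpha=(Ay)_\alpha$ and

$$(By)_{\alpha'}=(Ay)_\alpha+y_{\alpha'}-2y_{\alpha''},\qquad(By)_{\alpha''}=(Ay)_\alpha+y_{\alpha''}-2y_{\alpha'} .$$

On the tree of Lemma 7, use the positive biases $r^i_\ell=\phi^i_\ell/\bar\phi^i_\ell$ for $\ell<k$, and $r^i_k=1/|\mathcal N_i|$.

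Write an interior state as $x^i_\ell=\phi^i_\ell\,y_\ell(1+\zeta^i_\ell)$ with $\pi_\ell^\top\zeta_\ell=0$, for $\ell<k$. Let $Y=\sum_\ell y_\ell$ and $E=\max_\ell\|\zeta_\ell\|_{L^2(\pi_\ell)}$. Note that $E$ is bounded.

**Lemma 8.** *There is $\epsilon_0\in(0,1)$ such that, if $E(0)\le\epsilon_0$ and $Y(t)\le\epsilon_0$ for $t<\tau\le\infty$, then $\sum_{t<\tau}Y(t)^2<\infty$ and*

$$\big|\log y_\ell(t)-\log y_\ell(0)+(BU(t))_\ell\big|\le1\qquad(t\le\tau).\tag{6}$$

*Proof.* Let $(Q_\ell\zeta)^i=\frac12\zeta^i+\frac12\sum_{j\in\mathcal N_i}\phi^j_\ell\zeta^j/\bar\phi^i_\ell$. This stochastic matrix is primitive and reversible with respect to $\pi_\ell$. Rule (1) reads

$$y_\ell^+\big(1+\zeta_\ell^{i+}\big)=y_\ell\,\frac{1+(Q_\ell\zeta_\ell)^i}{1+h^i},\qquad h^i=\tfrac12\sum_{m<k}(r^i_m-r^i_k)\sum_{j\in\mathcal N_i}x^j_m .$$

Here $h=O(Y)$, and Lemma 7 gives $\pi_\ell^\top h=(By)_\ell+O(YE)$. So for small $Y$ and some $\lambda<1$,

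$$y_\ell^+=y_\ell\big(1-(By)_\ell+O(Y^2+YE)\big),\qquad E^+\le\lambda E+O(Y).\tag{7}$$

In particular, $E=O(\epsilon_0)$ up to time $\tau$.

Put $X=\sum_{\alpha\in I}y_\alpha$. For $\alpha\in I_*$, put $P_\alpha=y_{\alpha'}+y_{\alpha''}$ and $D_\alpha=|y_{\alpha'}-y_{\alpha''}|$. Up to errors $O(\epsilon_0Y^2)$, their increments are

$$\tfrac12(P_\alpha^2-3D_\alpha^2)-(Ay)_\alpha P_\alpha\qquad\text{and}\qquad-\big((Ay)_\alpha+P_\alpha\big)D_\alpha,$$

and $X$ decreases by at least $X^2$. Since $D_\alpha\le P_\alpha$, the function $\Phi=\sum_{I_*}(P_\alpha-2D_\alpha)-K'X$ increases by at least

$$\sum_{I_*}\big(\tfrac12P_\alpha^2-O(XP_\alpha)\big)+K'X^2-O(\epsilon_0Y^2).$$

For $K'$ large and then $\epsilon_0$ small, this is at least a constant times $Y^2$. As $|\Phi|=O(\epsilon_0)$, we obtain $\sum Y^2=O(\epsilon_0)$. The second part of (7) gives $\sum E^2=O(\epsilon_0)$. Summing the logarithms of the first part proves (6). ∎

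**Theorem 9.** *There is a number $k$ of options such that no algorithm, given a tree with strictly positive rational biases, distinguishes between the following cases:*

*(a) the consensus on option $k$ attracts a nonempty open set of states;*

*(b) it attracts no interior state.*

*Proof.* Fix a counter machine $\mathcal U$ whose halting on input $N\ge1$ is undecidable. Let $\mathcal M_N$ work in rounds. It empties the counters of $\mathcal U$ and loads $N$ in one step. It then runs $\mathcal U$, moving one unit per step from a timer to a reserve, and halts if $\mathcal U$ does. When the timer is empty, it moves the reserve back, adds one, and begins a new round.

From any configuration, $\mathcal M_N$ either halts or starts rounds with arbitrarily large timers. So it has an infinite run if and only if $\mathcal U$ does not halt on $N$.

Add to its rate system a term $*$ with direction zero and exponent

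$$\max\big(-\|c\|,\ \chi+[-g(v)]_-\big),$$

and build the tree above. Only the coefficients in our formulas depend on $N$, so $k$ does not.

*An attracted interior state gives an infinite run.* Along its trajectory $Y\to0$, and hence $E\to0$ by (7). Restarting at a late time, we have (6) with $\tau=\infty$. Then (4) holds with $z^0=0$, $b=0$ and some finite $\gamma$. Lemma 4 gives a $C$-solution for some $C$.

For $\alpha\in I_*$, put $V=U_{\alpha'}+U_{\alpha''}$. By (6), $\log(y_{\alpha'}y_{\alpha''}/y_\alpha^2)=V+O(1)$. So for some $c_0>0$,

$$1\ge V^+-V\ge c_0\,y_\alpha e^{V/2}.$$

Thus $e^{-V/2}$ decreases by at least $c_0y_\alpha/4$ per step, and $\sum_ty_\alpha(t)<\infty$. Term $*$ therefore has finite total activity. This forces the clock to be unbounded, so Lemma 2 eventually applies. By Lemma 2(iii), finite activity also forces $g(v_\nu)\to\infty$. Lemma 3(ii) gives an infinite run.

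*An infinite run gives an attracted open set.* Take $C$ for $\gamma=2$. By Lemma 2 and (3), there is a prepared start $z^0$ from which term $*$ has total activity at most $1/110$ in every $C$-solution. Consider the interior states with

$$E<\epsilon_0,\qquad|\log y_\alpha+b-\psi_\alpha(z^0)|<1\ \ (\alpha\in I),\qquad y_{\alpha'},y_{\alpha''}<y_\alpha\ \ (\alpha\in I_*).$$

For large $b$ they form a nonempty open set on which $111eX<\epsilon_0$. Start in this set and let $\tau$ be the first time at which $Y>\epsilon_0$.

Lemmas 8 and 4 give $U_\alpha(t)\le1/110$ for $\alpha\in I_*$ and $t\le\tau$. By (6), $P_\alpha\le2e^{2+2V}y_\alpha$. Since $2e^4<110$, induction gives $V\le1$ and $P_\alpha\le110y_\alpha$. Also $y_\alpha(t)\le e\,y_\alpha(0)$ for all $\alpha\in I$, by (6). Hence $Y(t)\le111eX(0)<\epsilon_0$ for $t\le\tau$. So $\tau=\infty$, and $Y\to0$ by Lemma 8.

Thus (b) holds if $\mathcal U$ halts on $N$, and (a) holds otherwise. ∎

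The biases here are tied: each rare option has growth factor exactly 1 in the linearization at consensus. For two agents and two options, a tie is case (iii) of [1, Proposition 8]. Theorem 9 shows that no effective criterion settles attraction in the tied case on general networks.

## IV. Examples

### A. Two Agents

Let two neighbors have opposite maximal biases, and let each start at the other's favored option. By (2), both residuals equal $1/(1+t)$. Thus $T(\varepsilon)\ge1/\varepsilon-1$, and the dependence on $\varepsilon$ in Proposition 1 is optimal up to the logarithm.

### B. Four Agents and Three Options

A third option already matters on a short path. Give agent $i=1,\dots,4$ the bias $\mathbf e^i$ and the initial opinion $\mathbf e^{i+1}$, with options counted modulo 3. As an exception, let agent 1 start at $(1-\delta)\mathbf e^1+\delta\mathbf e^2$, where $\delta=1/(2m)$.

Then $y_1\equiv\delta$ and $y_{i+1}^+=y_{i+1}/(1+y_i)$. Since $y_2(t)=(1+\delta)^{-t}$ is summable, $y_3(\infty)>0$ and $y_4\to0$. However, $y_2\ge1/2$ for $t\le m$, so $y_3(t)\le(2/3)^{\min(t,m)}$ and

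$$y_4(t)\ge\exp\big(-3-t(2/3)^m\big).$$

Hence $T(0.01)\ge(3/2)^m$. For $\delta=0.01$, this exceeds $6\cdot10^8$ steps.

## V. Conclusions

With maximal biases and zero–one initial opinions, two options give convergence in polynomial time, while three give uncomputable limits and convergence times. The limiting residuals below an absolute constant $y_0$ are exactly the upper semicomputable numbers. Whether all upper semicomputable numbers in $[y_0,1/2)$ also occur remains open, as noted in Remark 1. With positive biases and a large fixed number of options, attraction of an open set by a consensus is undecidable on trees.

Both constructions use very large networks. The first relies on exact initial opinions and the second on exact ties, so they leave room for results on typical networks. We also do not know whether three options suffice in Theorem 9.
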